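\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Ror}{\mathcal R_{\rm or}}
\newcommand{\cX}{\mathcal X}
\newcommand{\Id}{\mathrm{Id}}

\title{Exact Oracle Risk for Representation Multi-Task Learning\\ with Any Proportion of Contaminated Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representation multi-task learning estimates $T$ regression vectors in $\R^p$ by exploiting a shared subspace of dimension $r$. We find the exact constant in the estimation error when an unknown proportion $\varepsilon<1$ of the tasks, possibly the great majority, are outliers with an arbitrary joint distribution, independent of the other tasks. We work in a Gaussian random-effects model with $p/T\to\gamma$. Suppose every shared direction has signal-to-noise ratio above $\lambda^*=(\varepsilon+\sqrt\gamma)/(1-\varepsilon)$. Then an algorithm that runs in polynomial time for each fixed $r$ attains the Bayes risk of an oracle who is told which tasks are clean, up to a relative error that vanishes as $r$ grows. It does not know $\varepsilon$ and needs no structure in the outliers. Below $\lambda^*$, we prove a low-degree lower bound which indicates that no efficient method beats the zero estimator, although exhaustive search still attains the oracle risk. Under the low-degree hypothesis, the best efficiently achievable risk is therefore discontinuous: contamination destroys the whole benefit of sharing or none of it.
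\end{abstract}

\section{Introduction}

Tasks that share a low-dimensional representation can be learned together from much less data than they need separately \cite{Du,TJJ}. Large collections of tasks, however, contain members that are unrelated or corrupted. Huang, Feng and Ying \cite{HFY} proposed a spectral method, RAS, for the case in which such tasks are numerous. RAS does not look for the outliers. It enlarges the estimated subspace until the inlier representation is contained in it. With $n$ observations per task, its squared error bound contains the term $k^\star/n$, where $k^\star=\min\{r+r_{\rm out},r+\varepsilon T,p,T\}$ and $r_{\rm out}$ is the rank of the outliers. For full-rank outliers and $\varepsilon T\gtrsim p$, this is the single-task rate $p/n$.

We ask what heavy contamination really costs, and we answer at the level of the leading constant. Suppose for the moment that all $r$ shared directions have the same signal-to-noise ratio $\lambda$, and put $g=\gamma/(1-\varepsilon)$. In units of $\sigma^2r/n$, the zero estimator has squared error $\lambda$ per task. An oracle who discards the outliers and treats the remaining tasks optimally has error
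\begin{equation}\label{eq:rho}
\rho(\lambda)=\lambda-\frac{(\lambda^2-g)_+^2}{\lambda(1+\lambda)(\lambda+g)}\ \le\ 1+g .
\end{equation}
We let $T\to\infty$ and then $r\to\infty$. The best risk that a polynomial-time estimator can guarantee against arbitrary outliers is then
\[
\begin{cases}\rho(\lambda), & \lambda>\lambda^*,\\ \lambda, & \lambda<\lambda^*,\end{cases}
\qquad\qquad \lambda^*=\frac{\varepsilon+\sqrt\gamma}{1-\varepsilon}.
\]
The first line is our main result. It is unconditional, and it holds for unequal signal strengths. The second line is conditional on the low-degree hypothesis stated in Section~\ref{sec:theory}. For example, take $p=T$ and $80\%$ outliers. As $\lambda$ crosses $9$, the risk falls from $9$ to about $4.42$, which is what it would be if the outliers had never been added.

The obstacle is that the clean tasks cannot be identified. Outliers can copy the inliers in some directions and cancel them in others, and losing a fixed fraction of the inliers already changes the constant. We keep the principle of \cite{HFY}, that a subspace may be enlarged harmlessly, and apply it to each step of an iteration. The oracle would multiply its current estimate by the clean data matrix. We add products with reweighted versions of the contaminated matrix until the signal in the oracle's product lies almost entirely in our span. A constant number of products suffices. Choosing their weights uses $O(T)$ bits of the data, whereas the Gaussian estimates that describe the oracle's iteration fail with probability $e^{-crT}$. For large $r$, the span therefore obeys the oracle's recursion, although the oracle's iterates are never computed.

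\subsection{Related Literature}

Rates for multi-task learning with a small proportion of outlier tasks are given in \cite{DW,TGF}. Tian, Li and Avella Medina \cite{TLA} obtain nearly minimax rates by filtering, for $\varepsilon<1/2$ and tasks that are close to a common parameter. The closest work is \cite{HFY}, which allows every $\varepsilon<1$. It treats heterogeneous representations and strong signals, which we do not, but it gives no constants and gains over single-task learning only when $k^\star\ll p$.

Without outliers, our model reduces to the spiked covariance model. Its phase transition and optimal risk are known \cite{BBP,Paul,BGN,GD,Mio}. Robust principal component analysis \cite{XCM,DKPP} has error bounds that contain a contamination term. List-decodable methods \cite{CSV,RY,BK,DKLPP} tolerate a majority of outliers, with unspecified constants and usually more than $O(p)$ samples. Sharp behaviour in spiked models has been shown to survive a sufficiently small fraction of corruptions \cite{DDHS,IS}, or contamination of a special form \cite{LLY}. We know of no earlier exact risk, in a low-rank model, against a fixed and possibly large fraction of arbitrary outliers.

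We use several established tools. Randomized filtering goes back to \cite{DKK}, and our scores come from the leave-one-out proof of the Marchenko--Pastur law \cite{BZ}. We call the list-decoding algorithm of \cite{CSV} as a subroutine. The progress argument is an energy increment as in \cite{FK}. Gaussian conditioning is from \cite{Bol,BM}, and its use with orthogonalized iterates is close to \cite{MW}. Our hard instance is a variance-cancelling construction in the style of \cite{DKS}, analysed by the method of \cite{Hop,KWB}. The passage from estimation to testing by holding out data is as in \cite{DHSS,Li}.

\subsection{Notations and Organization}

The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator (or Euclidean), Frobenius and nuclear norms. The projector onto $\col(W)$ is $P_W$. We put $\psi(y)=y/(1+y)$ and $\varphi(y)=y^2/(1+y)$, and apply these functions to positive semidefinite matrices. ``W.h.p.''\ means with probability tending to one as $T\to\infty$ with $r$ fixed. The constants $c$, $C$ and $O(1)$ never depend on $r$, $T$ or the outliers, unless we say so.

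Section~\ref{sec:setup} gives the model and the algorithm, and Section~\ref{sec:theory} the guarantees. Section~\ref{sec:TL} treats a new task and Section~\ref{sec:disc} lists limitations. The proofs are in the appendices.

\section{Problem Setup and Algorithm}\label{sec:setup}

\subsection{Problem Setup}

Task $t\in[T]$ has a design $\mathbf X_t\in\R^{n\times p}$ and responses $\mathbf y_t\in\R^n$. The set $S$ of inlier tasks is unknown. The shared representation is $V=[v_1,\dots,v_r]\in\R^{p\times r}$, with orthonormal columns, and $\Lambda=\diag(\lambda_1,\dots,\lambda_r)\succ0$ holds the signal-to-noise ratios.

\begin{assumption}\label{as1}
The inlier tasks are independent. For $t\in S$,
\[
\mathbf y_t=\mathbf X_t\beta_t+\sigma\xi_t,\qquad \beta_t=V\theta_t,\qquad \theta_t\sim N(0,\sigma^2\Lambda/n),\qquad \xi_t\sim N(0,\Id),
\]
where $\mathbf X_t,\theta_t,\xi_t$ are independent, the rows of $\mathbf X_t$ are i.i.d.\ isotropic sub-Gaussian, and $\sigma$ is known.
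\end{assumption}

\begin{assumption}\label{as2}
The data of the tasks outside $S$ have an arbitrary joint law, which may depend on $V,\Lambda,S$. They are independent of the coefficients and data of the inliers.
\end{assumption}

\begin{assumption}\label{as3}
As $T\to\infty$, $p/T\to\gamma\in(0,\infty)$, $|S|/T\to\alpha:=1-\varepsilon>0$ and $n/p\to\infty$, while $r$ and $\Lambda$ are fixed.
\end{assumption}

We measure an estimator by
\[
\Risk=\frac{n}{\sigma^2r|S|}\sum_{t\in S}\E\|\hat\beta_t-\beta_t\|^2 .
\]
The zero estimator has risk $\bar\lambda=r^{-1}\sum_j\lambda_j$, and single-task least squares has risk about $p/r$. With $g=\gamma/\alpha$, define
\[
q(\lambda)=\frac{(\lambda^2-g)_+}{\lambda(\lambda+g)},\qquad \rho(\lambda)=\lambda-\varphi(\lambda q(\lambda)),\qquad \Ror=\frac1r\sum_{j=1}^r\rho(\lambda_j).
\]
This $\rho$ is the function in \eqref{eq:rho}.

It is enough to study the following model, in which task $t$ supplies one vector $w_t\in\R^p$:
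\begin{equation}\label{eq:seq}
w_t=\mu_t+z_t,\qquad \mu_t\sim N(0,\Gamma),\quad z_t\sim N(0,\Id),\quad \Gamma=V\Lambda V^\top\qquad(t\in S).
\end{equation}
Indeed, fix $\eta>0$. Outside an event of exponentially small probability, every inlier has $n_-\Id\preceq\mathbf X_t^\top\mathbf X_t\preceq n_+\Id$, where $n_\pm=(1\pm\eta)n$. Adding independent Gaussian noise to the least squares estimator makes its covariance exactly $\sigma^2\Id/n_-$. After rescaling, this is \eqref{eq:seq} with $\mu_t=\sqrt{n_-}\beta_t/\sigma$. (A task whose design fails the bound is given $w_t=0$.) Conversely, from $w_t\sim N(\sqrt{n_+}\beta_t/\sigma,\Id)$ and a fresh design we obtain regression responses as $\sigma n_+^{-1/2}\mathbf X_tw_t+\sigma N(0,\Id-\mathbf X_t\mathbf X_t^\top/n_+)$. Both maps multiply $\Lambda$ by $1\pm\eta$. Our conditions on $\Lambda$ are strict inequalities and $\rho$ is continuous, so we prove everything in the model \eqref{eq:seq}.

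\subsection{Our Algorithm: Iterated Absorption}

The algorithm is given $r$, an upper bound $L$ on the $\lambda_j$, and an accuracy $\delta$. It uses a small constant $\eta$. The tasks are split at random into $1/\eta$ folds, and each fold is estimated from the others. Of the others, $\eta T$ tasks are divided at random into a constant number of validation batches. The remaining $N$ tasks form the training matrix $Y=[y_1,\dots,y_N]$, where $y_t=w_t/\sqrt N$. There are three components.

\emph{Scores.} Put $K=4(1+L)(1+\sqrt{p/N})^2/\eta$. For $A\subseteq[N]$ let $G_A=Y_A^\top Y_A$, $M_A=Y_AY_A^\top$ and $\phi(z)=N^{-1}\tr(M_A-z)^{-1}$. For $t\in A$ define
\[
\Delta_t(z)=1+z(1+\phi(z))\,[(G_A-z)^{-1}]_{tt},\qquad d_t(A)=\int_{\mathcal D}(\Im z)^3|\Delta_t(z)|,
\]
where the integral is with respect to area on $\mathcal D=\{-1\le\Re z\le K+1,\ 0<\Im z\le1\}$. An inlier has a small score whatever the other columns are.

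\emph{Decoding.} Let $\mathcal L$ be a space of $p\times p$ matrices of dimension $O(T)$. The routine \textsc{Decode}$(\mathcal L)$ uses a fresh validation batch and returns $O(1)$ elements of $\mathcal L$. One of them is within Frobenius distance $O(1)$ of the orthogonal projection of $\Gamma$ onto $\mathcal L$ (Lemma~\ref{lem:decode}). This error is small next to $\|\Gamma\|_F\asymp\sqrt r$.

\emph{Growing.} We maintain a subspace $\cX\subseteq\R^p$, with Gram--Schmidt basis $X$ and projector $P=XX^\top$, and a matrix $U$ with one row for each retained task. The routine \textsc{Grow}$(F)$ forms $F'=F+\kappa\Xi/\sqrt N$. Here $\Xi$ is a fresh standard Gaussian matrix and $\kappa$ is a small constant specific to the call. It appends the columns of $F'$ to $U$ and adds the columns of $YF'$ to $\cX$.

In Algorithm~\ref{alg}, to ``branch over'' a finite set is to continue separately with each of its elements. Branches at the same depth share a validation batch. The constants are chosen in the proofs.

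\begin{algorithm}[ht]
\caption{Iterated absorption (for one fold)}\label{alg}
\underline{Step 1} (Trimming). Maximize $\sum_t\omega_t$ over $\omega\in[0,1]^N$ subject to $\sum_t\omega_ty_ty_t^\top\preceq(K/2)\Id$. Set $A=\{t:\omega_t\ge1/2\}$.

\underline{Step 2} (Filtering). While $\sum_{t\in A}d_t(A)^2>C_1/\eta$, delete one $t\in A$, drawn with probability proportional to $d_t(A)^2$. From now on $Y$ denotes $Y_A$.

\underline{Step 3} (Initial estimate). Let $\hat P$ project onto the eigenvectors of $YY^\top$ with eigenvalue above $\tau=(\sqrt p+\sqrt{|A|})^2/N+3\eta$. Branch over $\hat H\in\textsc{Decode}(\{H:H=\hat PH\hat P\})$. Let $X_0\in\R^{p\times r}$ hold the $r$ leading left singular vectors of $\hat H$, padded with zeros if $\hat H$ has smaller rank.

\underline{Step 4} (Absorption). Start with $U$ empty and $\cX=\col(\kappa_0X_0+\Xi_0/\sqrt p)$, where $\Xi_0$ is standard Gaussian. For stages $i=1,\dots,i_0+i_1$:

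\quad(a) Call \textsc{Grow}$(Y^\top X)$. Let $U^\circ$ be the resulting $U$, with rows $u_t^\top$.

\quad(b) If $i>i_0$, branch over a number of rounds between $0$ and $m_i$. In each round, branch over $R$ in a $\frac12$-net of $\{R:\|R\|\le1\}$ in operator norm, and put $\mathcal A_t=(\Id-P)y_t(X_0Ru_t)^\top$. Branch over $\hat\Gamma\in\textsc{Decode}(\operatorname{span}_t\mathcal A_t)$, set $\omega_t=1\{\langle\mathcal A_t,\hat\Gamma\rangle>0\}$, and call \textsc{Grow}$(\diag(\omega)U^\circ)$.

\underline{Step 5} (Denoisers). Let $\bar P$ project onto the sum of the final spaces $\cX$ of all branches. Replace each element of $\textsc{Decode}(\{H:H=\bar PH\bar P\})$ by a nearest positive semidefinite matrix $\hat\Gamma_a=\bar P\hat\Gamma_a\bar P$ of rank at most $r$. Put $D_a=\psi(\hat\Gamma_a)$.

\underline{Step 6} (Selection). For each task $t$ in the fold, return $\hat\mu_t=D_aw_t$ for the $a$ that minimizes Stein's criterion \cite{Stein}, $\ell(w_t,D_a)=\|D_aw_t\|^2-2w_t^\top D_aw_t+2\tr D_a$.
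\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

Fix $\gamma,L,\delta>0$. The first three results assume that
\begin{equation}\label{eq:snr}
\lambda^*+\delta\le\lambda_j\le L\quad\text{for all }j,\qquad \lambda^*=\frac{\varepsilon+\sqrt\gamma}{1-\varepsilon},
\end{equation}
and that $\eta$ is small in terms of $(\gamma,L,\delta)$. The lower bound in \eqref{eq:snr} is a task diversity condition with an explicit constant. Steps 1--3 produce an estimate with a small but fixed overlap.

\begin{proposition}\label{prop:weak}
Let Assumptions \ref{as1}--\ref{as3} and \eqref{eq:snr} hold. There is $c_0=c_0(\gamma,L,\delta,\eta)>0$ such that the following holds w.h.p. Steps 1 and 2 delete at most $4\eta N$ inliers and leave $\|Y\|^2\le K$. On some branch, all but $O(1)$ eigenvalues of $V^\top P_{X_0}V$ are at least $c_0$.
\end{proposition}

Step 4 raises this overlap to that of principal component analysis on the clean tasks.

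\begin{proposition}\label{prop:boost}
Under the same assumptions, the constants of Step 4 and a number $r_0$ can be chosen, in terms of $(\gamma,L,\delta,\eta)$, so that for $r\ge r_0$ w.h.p.\ some branch ends with
\[
\sum_{j=1}^r\big(q(\lambda_j)-\|Pv_j\|^2\big)_+\le C\eta r .
\]
Here $C$ depends only on $(\gamma,L,\delta)$.
\end{proposition}

\begin{theorem}[Oracle risk under any contamination]\label{thm:main}
There are $r_0$, $C$ and a choice of the constants in Algorithm~\ref{alg}, all depending only on $(\gamma,L,\delta)$, with the following property. For every $r\ge r_0$ and every $\varepsilon\in[0,1)$, under Assumptions \ref{as1}--\ref{as3} and \eqref{eq:snr},
\[
\limsup_{T\to\infty}\Risk\le\Ror+\delta,
\]
uniformly over $V$, $S$ and the law of the outliers. The estimates of each fold lie in a subspace of dimension at most $Cr$. W.h.p.\ its projector $\Pi$ satisfies $\|\Pi V\|_F^2\ge\sum_jq(\lambda_j)-\delta r$. The algorithm uses $e^{Cr^2}\operatorname{poly}(n,T)$ arithmetic operations.
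\end{theorem}

The outliers do not enter this bound at all: $\Ror$ depends only on $\Lambda$ and the limit of $p/|S|$. The next theorem shows that $\Ror$ is the right benchmark. Part (i) is the known optimality of singular value shrinkage, and part (ii) is an aggregation argument. We include them to complete the picture. The suprema are over $V$, $S$ and the law of the outliers.

\begin{theorem}[Statistical limit]\label{thm:stat}
Let Assumptions \ref{as1}--\ref{as3} hold.
\begin{enumerate}
\item[(i)] Every estimator, even one that knows $S$ and $\Lambda$, has $\liminf_T\sup\Risk\ge\Ror$.
\item[(ii)] Let $\Lambda=\lambda\Id$ with any $\lambda>0$, and let $\delta>0$. For all large $r$, an exponential-time estimator has $\limsup_T\sup\Risk\le\rho(\lambda)+\delta$.
\end{enumerate}
\end{theorem}

Now suppose that $\max_j\lambda_j<\lambda^*$. Under $\mathbb Q$, we observe $T'=\lceil(1+\eta)T\rceil$ independent $N(0,\Id)$ vectors. Under $\mathbb P$, the matrix $V$ is drawn uniformly, and the $T'$ vectors are then independent with law
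\begin{equation}\label{eq:hard}
(1-\varepsilon)\,N(0,\Id+\Gamma)+\varepsilon\,N(0,\Id-\Gamma/\lambda^*).
\end{equation}

\begin{theorem}[Computational limit]\label{thm:comp}
Let $\max_j\lambda_j<\lambda^*$ and let $\eta$ be small. Here constants may depend on $r$ and $\Lambda$.
\begin{enumerate}
\item[(i)] Every polynomial $f$ of degree at most $cT$ satisfies $\E_{\mathbb P}f\le C(\E_{\mathbb Q}f^2)^{1/2}$.
\item[(ii)] An estimator with $\limsup_T\sup\Risk<\bar\lambda$ yields, with polynomial overhead, a test of $\mathbb Q$ against $\mathbb P$ whose size tends to zero and whose power stays bounded away from zero.
\end{enumerate}
\end{theorem}

The \emph{low-degree hypothesis} for this pair is the statement that, in view of (i), no polynomial-time test as in (ii) exists \cite{Hop,KWB,Li}. It is unproved, and analogous statements fail for some other problems \cite{BHJK,JV}. We use it only in the last clause of the following corollary.

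\begin{corollary}[All or nothing]
Let $\Lambda=\lambda\Id$, and let $T\to\infty$ and then $r\to\infty$. The minimax risk tends to $\rho(\lambda)$ for every $\lambda>0$. The minimax risk among estimators that run in polynomial time for each fixed $r$ tends to $\rho(\lambda)$ if $\lambda>\lambda^*$. Under the low-degree hypothesis, it equals $\lambda$ if $\lambda<\lambda^*$.
\end{corollary}

For $\varepsilon>0$ we have $\lambda^*>\sqrt g$, and so $\rho(\lambda^*)<\lambda^*$. The jump is therefore present at every positive contamination level.

\section{Applications in Transfer Learning}\label{sec:TL}

Steps 1--5 do not use the task being estimated. They compress the contaminated source tasks into $O(1)$ matrices of rank at most $r$, which can be handed to a new task.

\begin{corollary}\label{cor:TL}
In the setting of Theorem~\ref{thm:main}, let a new task with $n$ observations be drawn independently as in Assumption~\ref{as1}. Applying Step 6 to it gives
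\[
\limsup_{T\to\infty}\ \frac{n}{\sigma^2r}\,\E\|\hat\beta_0-\beta_0\|^2\le\Ror+\delta .
\]
\end{corollary}

The new task needs no trusted source. Its own data select among the candidates.

\section{Discussion}\label{sec:discussion}\label{sec:disc}

Above $\lambda^*$, arbitrary outlier tasks do not change even the leading constant of the risk. Several questions remain. Our running time is exponential in $r^2$ and our $r_0$ is very large, so the algorithm establishes what is possible and is not a practical proposal. We have not determined the exact risk at small rank, or when the $\lambda_j$ lie on both sides of $\lambda^*$. The proofs use Gaussian noise and coefficients, and an exactly shared representation. They also use the independence in Assumption~\ref{as2}, so they do not cover an adversary who sees the inliers' data.

\appendix
\numberwithin{equation}{section}
\section{Proof of Results in Sections \ref{sec:theory} and \ref{sec:TL}}

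We condition on the outliers and on the random splitting. W.h.p.\ every part of the split has inlier proportion $\alpha+o(1)$. Condition \eqref{eq:snr} gives $\alpha\ge\alpha_0:=\sqrt\gamma/L$, so no constant needs to depend on $\varepsilon$. In the first two proofs, $S$ denotes the training inliers, $I=A\cap S$, and $\gamma_N=p/N=\gamma+O(\eta)$. All probability estimates are uniform over $V$, $S$ and the outliers.

\subsection{Proof of Proposition \ref{prop:weak}}

Constants in this proof may depend on $\eta$, except in \eqref{eq:gap}.

\paragraph{Trimming.} W.h.p.\ $\|Y_S\|^2\le\eta K/2$. Let $\omega$ be the optimizer. The vector equal to $1$ on $S$ and to $(1-\eta)\omega_t$ off $S$ is then feasible. Comparing objectives gives $\sum_{t\in S}(1-\omega_t)\le\eta N$. So Step 1 deletes at most $2\eta N$ inliers, and it leaves $\|Y_A\|^2\le K$.

\paragraph{Filtering.} Fix any $A\subseteq[N]$ and write $b=\Im z$. The Schur complement formula gives
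\[
\Delta_t(z)=z\,[(G_A-z)^{-1}]_{tt}\,\big(\phi(z)-y_t^\top(M_{A\setminus t}-z)^{-1}y_t\big).
\]
An inlier $y_t\sim N(0,(\Id+\Gamma)/N)$ is independent of $M_{A\setminus t}$. Conditionally, the quadratic form has variance at most $C/(Nb^2)$, and its mean is within $Cr/(Nb)$ of $\phi(z)$. Hence $\E|\Delta_t(z)|^2\le C/(Nb^4)$ for $N\ge r^2$, and $\E\|(d_t(A))_{t\in I}\|\le C$.

For $z\in\mathcal D$, the function $x\mapsto(x^2-z)^{-1}$ is $Cb^{-2}$-Lipschitz on $\R$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Applying this to the symmetric dilation of $Y_A$ shows that $(\Delta_t(z))_{t\in A}$ is $Cb^{-3}$-Lipschitz in $Y_A$, from Frobenius to Euclidean norm. So $(d_t(A))_{t\in A}$ is $C$-Lipschitz. By Gaussian concentration, for a suitable $C_1$,
\[
\sum_{t\in I}d_t(A)^2\le C_1
\]
fails with probability at most $e^{-2N}$. W.h.p.\ it therefore holds for all $2^N$ sets $A$. On this event each deletion in Step 2 removes an inlier with probability at most $\eta$. So w.h.p.\ at most $2\eta N$ inliers are deleted there. At termination, $\sum_{t\in A}d_t(A)\le C\sqrt N$.

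\paragraph{The spectrum after filtering.} Drop the subscript $A$, and put $\nu=|A|/N$ and $E=(\sqrt\nu+\sqrt{\gamma_N})^2$, so that $\tau=E+3\eta$. Let $\pi$ be the Marchenko--Pastur law on $[0,E]$ whose Stieltjes transform $m(z)$ solves
\begin{equation}\label{eq:MP}
\nu zm^2+(z-\gamma_N+\nu)m+1=0 .
\end{equation}
For $B\in\{A,I\}$ define the probability measure $\pi_B(f)=|B|^{-1}\sum_{t\in B}f(G)_{tt}$. Let $m_B$ be its Stieltjes transform, and let $\Delta_B$ be the average of $\Delta_t$ over $B$.

We have $\phi=\nu m_A-(\gamma_N-\nu)/z$. So $\Delta_A$ is the left side of \eqref{eq:MP} evaluated at $m_A$, that is,
\[
\Delta_A=\nu z(m_A-m)(m_A-m'),\qquad m'=1/(\nu zm).
\]
Since $\Im(zm)\ge0$, we have $\Im m'\le0$. Since $\|G\|\le K$, we have $\Im m_A\ge cb$. Hence $|m_A-m|\le C|\Delta_A|/b^2$. Also $\Delta_I-\Delta_A=z(1+\phi)(m_I-m_A)$ and $\Im(z+z\phi)\ge b$, so $|m_I-m_A|\le(|\Delta_I|+|\Delta_A|)/b$.

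For smooth $f$ supported in $(-1,K+1)$, the Helffer--Sj\"ostrand formula, with an almost analytic extension of order five, now gives
\begin{equation}\label{eq:HS}
|\pi_B(f)-\pi(f)|\le C\|f\|_{C^6}\int_{\mathcal D}b^5|m_B-m|\le C\|f\|_{C^6}N^{-1/2},\qquad B\in\{A,I\}.
\end{equation}
Let $\chi$ be such a function with values in $[0,1]$, equal to $0$ below $E+\eta$ and to $1$ on $[\tau,K]$. Then
\begin{equation}\label{eq:chi}
\operatorname{rank}\hat P\le\tr\chi(M)^2\le C\sqrt N .
\end{equation}
In particular the space decoded in Step 3 has dimension $O(T)$.

\paragraph{The overlap of $\hat P$.} Put $\mathsf m=\int(\tau-x)^{-1}d\pi(x)$ and $\tilde\Lambda=(|I|/N)(\Id+\Lambda)$. Solving \eqref{eq:MP} at $z=\tau$ gives $1/\mathsf m\le\nu+\sqrt{\nu\gamma_N}+\sqrt{3\eta\tau}$. Since $\alpha(1+\lambda^*)=1+\sqrt\gamma$,
\begin{equation}\label{eq:gap}
1/\mathsf m\le1+\sqrt\gamma+C\sqrt\eta,\qquad \tilde\Lambda\succeq(1+\sqrt\gamma+\alpha_0\delta-C\eta)\Id .
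\end{equation}
For small $\eta$, it follows that $\mathsf m^2\tilde\Lambda^2-\mathsf m\tilde\Lambda\succeq c_1\Id$ with $c_1>0$.

Let $J=Y^\top V$, let $J_I$ be $J$ with its rows outside $I$ set to zero, and let $G_0=G-JJ^\top\succeq0$. Take a smooth $f$ that equals $(\tau-x)^{-1}$ on $[0,E+\eta]$ and is supported in $(-1,E+2\eta)$. Put $\tilde f=(\tau-x)f^2$ and $h_l=(x/\tau)^lf$. On $[0,\infty)$ we have $|h_l|\le C\varrho^l$, where $\varrho=(E+2\eta)/\tau<1$. With $\pi^0(h)=|I|^{-1}\sum_{t\in I}h(G_0)_{tt}$, define
\[
\mathcal E_l=J^\top h_l(G_0)J_I-\pi^0(h_l)\tilde\Lambda\quad(l\ge0),\qquad \tilde{\mathcal E}=J_I^\top\tilde f(G_0)J_I-\pi^0(\tilde f)\tilde\Lambda .
\]
Let $\mathcal E$ be the matrix obtained by stacking $\tilde{\mathcal E}$ and all the $\varrho^{-l/2}\mathcal E_l$.

Fix a set $A$ with $\|Y_{A\setminus S}\|^2\le K$. The rows of $J$ in $I$ are independent $N(0,(\Id+\Lambda)/N)$ vectors, independent of $G_0$ and of the other rows. Hence $\mathcal E$ is centered and $\E\|\mathcal E\|_F^2\le Cr^2/N$. On the set $\|J_I\|\le C$, which has probability at least $1-e^{-3N}$, the function $\|\mathcal E\|_F$ is $C$-Lipschitz in $J_I$. Gaussian concentration and a union bound show that w.h.p.\ $\|\mathcal E\|_F\le C$ for all such $A$, including the one returned by the filter.

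The Lipschitz property gives $\|f(G)-f(G_0)\|_F\le C\|JJ^\top\|_F\le C\sqrt r$, and likewise for $\tilde f$. So by \eqref{eq:HS}, both $\pi^0(f)$ and $\pi^0(\tilde f)$ equal $\mathsf m+o(1)$. For a unit vector $e\in\R^r$, put $a=f(G_0)J_Ie$. Then
\begin{equation}\label{eq:ray}
a^\top(G-\tau)a=\|J^\top a\|^2-e^\top J_I^\top\tilde f(G_0)J_Ie\ \ge\ c_1-C\|\mathcal Ee\|-o(1).
\end{equation}

Let $(\sqrt{\zeta_j},x_j,b_j)$ be the singular triples of $Y$ with $\zeta_j>\tau$. They satisfy $(\zeta_j-G_0)b_j=JJ^\top b_j=\sqrt{\zeta_j}JV^\top x_j$. Expanding $f(x)/(\zeta_j-x)$ as a geometric series,
\[
\langle b_j,a\rangle=\zeta_j^{-1/2}\sum_{l\ge0}(\tau/\zeta_j)^l\,x_j^\top V\big(\pi^0(h_l)\tilde\Lambda+\mathcal E_l\big)e .
\]
Minkowski's inequality gives $(\sum_j\langle b_j,a\rangle^2)^{1/2}\le C\|\hat PV\tilde\Lambda e\|+C\|\mathcal Ee\|$. The left side of \eqref{eq:ray} is at most $K\sum_j\langle b_j,a\rangle^2$. Therefore $\|\hat PV\tilde\Lambda e\|\ge c$ whenever $\|\mathcal Ee\|$ is below a small constant. Since $\|\mathcal E\|_F\le C$, this holds for all unit $e$ in a subspace of codimension $O(1)$. So all but $O(1)$ eigenvalues of $V^\top\hat PV$ exceed some $2c_0>0$.

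\paragraph{Decoding.} Let $H=\hat P\Gamma\hat P$, which has rank at most $r$. On some branch $\|\hat H-H\|_F\le C$. By the Eckart--Young theorem, $\|(\hat P-P_{X_0})\hat H\|_F\le C$, and so $\|(\hat P-P_{X_0})H\|_F\le2C$. Hence
\[
\|\Lambda^{1/2}V^\top(\hat P-P_{X_0})V\Lambda^{1/2}\|_F=\|(\hat P-P_{X_0})H(\hat P-P_{X_0})\|_F\le2C .
\]
Thus $V^\top(\hat P-P_{X_0})V$ has only $O(1)$ eigenvalues above $c_0$, and the claim follows. The size of the validation batch affects the number of exceptional eigenvalues, but not $c_0$. \qed

\subsection{Proof of Proposition \ref{prop:boost}}

Follow the branch given by Proposition~\ref{prop:weak}. Put $s=|I|$, $g_I=p/s=g+O(\eta)$ and $Q=V^\top PV$. For $r\times r$ symmetric matrices, write $Q_1\preceq_\epsilon Q_2$ if $Q_1\preceq Q_2+Q_3$ for some $Q_3\succeq0$ with $\tr Q_3\le\epsilon r$. The oracle's recursion is
\[
\mathcal F(Q)=\psi\Big(g_I^{-1}\Lambda^{1/2}\,\psi\big(\Lambda^{1/2}Q\Lambda^{1/2}\big)\,\Lambda^{1/2}\Big).
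\]
We show that each stage after the first $i_0$ does at least as well as one application of $\mathcal F$.

The constants are chosen in the following order: $i_1$; a tolerance $\epsilon\in(0,1)$; $\kappa_0$; $i_0$ and the noise levels of the first $i_0$ stages; the constants of each later stage in turn; the number of validation batches; and finally $r_0$. The number of calls to \textsc{Grow} does not depend on $r$. So $X$ and $U$ have $O(r)$ columns, and w.h.p.\ $\|\Xi\|\le2\sqrt N$ in every call, whence $\|U\|=O(1)$. In this proof $C_*$ denotes constants that depend only on $(\gamma,L,\delta)$. Other constants may also depend on all earlier choices.

\paragraph{Part 1: Gaussian structure.} Write
\[
Y_I=\sqrt{s/N}\;V\Lambda^{1/2}\Theta^\top+Z,
\]
where $\Theta\in\R^{s\times r}$ and $Z\in\R^{p\times s}$ are independent, with i.i.d.\ $N(0,1/s)$ and $N(0,1/N)$ entries.

First consider a reference experiment. In it, $A$ (with $s\ge\alpha_0N/2$), the numbers of rounds and all weight vectors $\omega$ are fixed in advance, and the starting matrix is $\Xi_0/\sqrt p$. Given $\Theta$ and the added noise, Step 4 then accesses $Z$ only through products $Z^\top x$ and $Zu$. Here $x$ runs through the columns of $X$, and $u$ through the columns of the Gram--Schmidt basis $\bar U$ of $\col(U_I)$.

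Lemma~\ref{lem:cond} gives matrices $\mathsf G$ and $\mathsf H$, with i.i.d.\ $N(0,1/s)$ and $N(0,1/p)$ entries and independent of $\Theta$, with the following property. Consider part (a) of any stage. Let $X$ be the basis used in its call, and let $U^\circ$, $\bar U$ and $\cX$ be taken just after the call. Then
\begin{align}
\col\Big(Y_I^\top X-\sqrt{s/N}\,\big(\Theta\Lambda^{1/2}V^\top X+\mathsf G\big)\Big)&\subseteq\col(U^\circ_I),\label{eq:right}\\
\col\Big(Y_I\bar U-\sqrt{p/N}\,\big(g_I^{-1/2}V\Lambda^{1/2}\Theta^\top\bar U+\mathsf H\big)\Big)&\subseteq\cX .\label{eq:left}
\end{align}
In each formula we use the appropriate number of leading columns of $\mathsf G$ or $\mathsf H$.

These matrices have $O(r)$ columns, so they are nearly orthonormal. Let $\mathcal G$ be the event that both of the following hold.
\begin{itemize}
\item $[\Theta,\mathsf G]$ is within Frobenius distance $\epsilon\sqrt r$ of a matrix $[\tilde\Theta,\tilde{\mathsf G}]$ with orthonormal columns.
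\item $\mathsf H$ is within the same distance of a matrix $\tilde{\mathsf H}$ with orthonormal columns orthogonal to $V$.
\end{itemize}
The two distances are $1$-Lipschitz and have mean $o(1)$. So $\mathcal G$ fails with probability at most $e^{-\epsilon^2rN/C_*}$.

There are at most $e^{CN}$ choices of $A$, the numbers of rounds and the weights, where $C$ does not depend on $r$. For $r\ge r_0$, the event $\mathcal G$ therefore holds for all of them together, outside a set of probability $e^{-\epsilon^2rN/(2C_*)}$.

The actual starting matrix is $\kappa_0X_0+\Xi_0/\sqrt p$, where $X_0$ depends on the data. Given the data and all other randomness, its likelihood ratio against $\Xi_0/\sqrt p$ has second moment at most $e^{\kappa_0^2pr}$. Choose $\kappa_0$ with $\kappa_0^2p\le\epsilon^2N/(4C_*)$. By the Cauchy--Schwarz inequality, the exceptional set has probability $o(1)$ in the actual experiment too. Hence \eqref{eq:right}, \eqref{eq:left} and $\mathcal G$ hold w.h.p.\ for the set and the weights that the algorithm actually selects.

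\paragraph{Part 2: the first $i_0$ stages recover $X_0$.} Let $M=YY^\top$, and take $\chi$ from \eqref{eq:chi}. Choose a polynomial $\mathsf p$ with $|\mathsf p-\chi|\le\epsilon\kappa_0$ on $[0,K]$. Its degree and coefficients can be bounded uniformly in $|A|$. Let $i_0$ be the bound on the degree.

Suppose the columns of $W$ lie in $\cX$ before a stage. After part (a), $\cX$ contains the columns of a matrix within operator distance $C\kappa\|W\|$ of $MW$. If the first $i_0$ noise levels are small enough, then after $i_0$ stages $\cX$ contains the columns of a matrix within distance $\epsilon$ of
\[
\kappa_0^{-1}\,\mathsf p(M)\big(\kappa_0X_0+\Xi_0/\sqrt p\big).
\]
We have $\chi(M)X_0=X_0$. By \eqref{eq:chi}, $\E\|\chi(M)\Xi_0\|_F^2/p\le Cr\sqrt N/p\to0$. So w.h.p.\ $\|(\Id-P)X_0\|\le C_*\epsilon$. Lemma~\ref{lem:compare}(i) and Proposition~\ref{prop:weak} now give, for $r\ge r_0$,
\begin{equation}\label{eq:start}
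c_0\Id\preceq_{C_*\epsilon}Q\qquad\text{after stage }i_0 .
\end{equation}

\paragraph{Part 3: absorbing the oracle's product.} Fix a stage $i>i_0$. We claim that w.h.p., on some branch, the projector at the end of the stage satisfies
\begin{equation}\label{eq:stall}
\|V^\top(\Id-P)Y_I\bar U\|_F\le\epsilon\sqrt r,
\end{equation}
where $\bar U$ is the basis of $\col(U_I^\circ)$.

We first note that $U_I^\circ$ is well conditioned. Consider a block $F+\kappa\Xi/\sqrt N$ at the time it is appended. Restrict it to $I$, and project off $\col(F_I)$ and all earlier columns. What remains is a Gaussian matrix, whose least singular value is w.h.p.\ at least $\kappa\sqrt{\alpha_0}/2$. All blocks have bounded norm, so induction over the blocks gives $\sigma_{\min}(U_I^\circ)\ge c$. This $c$ does not depend on $r$, or on the constants of part (b) of the current stage.

Let $\vartheta>0$ be small, and put
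\[
D=X_0^\top\Gamma(\Id-P)Y_IU_I^\circ .
\]
The branch that we follow ends the stage as soon as $\|D\|_*\le\vartheta r$. Suppose instead that $\|D\|_*>\vartheta r$. Choose $R$ in the net within distance $\frac12$ of the polar factor of $D$. With $c_t=\langle\mathcal A_t,\Gamma\rangle$,
\[
\sum_{t\in I}c_t=\langle R,D\rangle\ge\vartheta r/2 .
\]
For any signs, the matrix $\sum_t\pm\mathcal A_t=(\Id-P)Y\diag(\pm)U^\circ R^\top X_0^\top$ has rank at most $r$ and bounded operator norm. So its Frobenius norm is at most $C\sqrt r$. For the correct output of \textsc{Decode}, it follows that $\sum_t|\langle\mathcal A_t,\hat\Gamma\rangle-c_t|\le C\sqrt r$. Therefore, for $r\ge r_0$,
\[
\sum_{t\in A}\omega_tc_t\ \ge\ \sum_{t\in A}(c_t)_+-C\sqrt r\ \ge\ \vartheta r/3 .
\]
Let $F'=\diag(\omega)U^\circ+\kappa\Xi/\sqrt N$, and let $P'$ be the projector after the call. If $\kappa$ is small compared with $\vartheta$, then
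\[
\vartheta r/4\le\big\langle\Gamma X_0R,(\Id-P)YF'\big\rangle=\big\langle(P'-P)\Gamma X_0R,\,YF'\big\rangle\le C\sqrt r\,\|(P'-P)V\|_F .
\]
So $\|PV\|_F^2$ increases by at least $c\vartheta^2r$ in this round. It never exceeds $r$. The branch therefore ends the stage after at most $m_i:=\lceil1/(c\vartheta^2)\rceil$ rounds.

At that point $\|D\|_F^2\le\|D\|\,\|D\|_*\le C\vartheta r$. All but $O(1)$ singular values of $X_0^\top V\Lambda$ are bounded below, and $\sigma_{\min}(U_I^\circ)\ge c$. Hence
\[
\|V^\top(\Id-P)Y_I\bar U\|_F^2\le C\vartheta r+O(1),
\]
where $C$ does not depend on $\vartheta$. Taking $\vartheta$ small and then $r_0$ large proves \eqref{eq:stall}.

\paragraph{Part 4: one stage dominates $\mathcal F$.} Let $X$ and $Q$ be taken at the start of a stage $i>i_0$, and let $P$ and $Q'$ be taken at its end. Choose the noise level in part (a) so small that the added noise has Frobenius norm at most $\epsilon\sqrt r$. Put
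\[
W=\tilde\Theta\Lambda^{1/2}V^\top X+\tilde{\mathsf G}.
\]
The matrix $U^\circ$ contains $Y^\top X$ up to that noise. So \eqref{eq:right} and $\mathcal G$ give $\|(\Id-P_{\bar U})W\|_F\le C_*\epsilon\sqrt r$. By Lemma~\ref{lem:compare}(i) and (ii),
\[
\psi(\Lambda^{1/2}Q\Lambda^{1/2})=\tilde\Theta^\top P_W\tilde\Theta\ \preceq_{C_*\epsilon}\ \tilde\Theta^\top P_{\bar U}\tilde\Theta=:Q^u .
\]
Next put
\[
W'=g_I^{-1/2}V\Lambda^{1/2}\tilde\Theta^\top\bar U+\tilde{\mathsf H}.
\]
By \eqref{eq:left}, \eqref{eq:stall} and $\mathcal G$, we have $\|V^\top(\Id-P)W'\|_F\le C_*\epsilon\sqrt r$. The same lemma gives
\[
\psi\big(g_I^{-1}\Lambda^{1/2}Q^u\Lambda^{1/2}\big)=V^\top P_{W'}V\ \preceq_{C_*\epsilon}\ Q'.
\]
Lemma~\ref{lem:compare}(iii) combines the two displays into $\mathcal F(Q)\preceq_{C_*\epsilon}Q'$.

\paragraph{Part 5: iteration.} By \eqref{eq:start}, Part 4 and Lemma~\ref{lem:compare}(iii), the final $Q$ satisfies $\mathcal F^{i_1}(c_0\Id)\preceq_{\epsilon'}Q$ with $\epsilon'=C_*^{i_1+1}\epsilon$. The matrices $\mathcal F^i(c_0\Id)$ are diagonal. Their $j$th entries obey
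\[
\frac1{q^{(i+1)}}=1+\frac{g_I}{\lambda_j}+\frac{g_I}{\lambda_j^2}\cdot\frac1{q^{(i)}} .
\]
Since $\lambda^*\ge\sqrt g$, condition \eqref{eq:snr} gives $g_I/\lambda_j^2\le1-1/C_*$ for small $\eta$. So $q^{(i)}$ converges geometrically to $(\lambda_j^2-g_I)/(\lambda_j(\lambda_j+g_I))$, which is within $C_*\eta$ of $q(\lambda_j)$. Choose $i_1$ so that $q^{(i_1)}$ is within $\eta$ of its limit, and then $\epsilon$ so that $\epsilon'\le\eta$. Taking diagonal entries proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:TL}}

Each net has at most $5^{Cr^2}$ elements, so there are at most $e^{Cr^2}$ branches. Each branch uses polynomially many operations. The program in Step 1 need only be solved to additive error $1$, and the scores need only be computed to accuracy $1/N$, by Riemann sums. The rank of $\bar P$ does not grow with $T$, so Lemma~\ref{lem:decode} applies in Step 5. The list it returns has $O(1)$ elements, independently of $r$.

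Let $H=\bar P\Gamma\bar P$, and let $(\mu,w)$ be an inlier independent of Steps 1--5. For symmetric $D=\bar PD\bar P$,
\[
\E\|Dw-\mu\|^2=\tr\Gamma-\tr\varphi(H)+\tr\big[(D-\psi(H))(\Id+H)(D-\psi(H))\big].
\]
W.h.p.\ some $a$ has $\|\hat\Gamma_a-H\|_F\le C$. For this $a$, the last term is $O(1)$ at $D=D_a$.

The nonzero eigenvalues of $H$ are those of $\Lambda^{1/2}V^\top\bar PV\Lambda^{1/2}$. The function $\varphi$ is convex, increasing and $1$-Lipschitz. So Proposition~\ref{prop:boost} gives
\[
\tr\varphi(H)\ge\sum_j\varphi\big(\lambda_j\|\bar Pv_j\|^2\big)\ge\sum_j\varphi(\lambda_jq(\lambda_j))-C_*\eta r .
\]
Hence $\E\|D_aw-\mu\|^2\le r\Ror+C_*\eta r+O(1)$.

For any symmetric $D$ with rank at most $r$ and $\|D\|\le1$,
\[
\ell(w,D)-\big(\|Dw-\mu\|^2-\|\mu\|^2\big)=2\tr D-2(w-\mu)^\top Dw,
\]
and the right side has second moment at most $Cr$. Selecting among $O(1)$ candidates therefore adds at most $C\sqrt r$ to the risk. On the event of probability $o(1)$ where an earlier step fails, the conditional risk is still at most $Cr$. Choosing $\eta$ small and then $r_0$ large gives the risk bound. It holds for each inlier in the fold, and for a new task.

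Finally, let $\Pi$ project onto the sum of the ranges of the $\hat\Gamma_a$, and let $P_a$ project onto the range of the correct one. Then $\|(\bar P-P_a)H\|_F\le C$. As at the end of the proof of Proposition~\ref{prop:weak}, this gives $\|V^\top(\bar P-P_a)V\|_F\le C$. So $\|\Pi V\|_F^2\ge\|\bar PV\|_F^2-C\sqrt r$, and Proposition~\ref{prop:boost} gives the bound on $\Pi$. \qed

\subsection{Proof of Theorem \ref{thm:stat}}

Let $(\zeta_i,x_i)$ be the eigenpairs, in decreasing order, of the sample covariance of $|S|$ independent $N(0,\Id+\Gamma)$ vectors, where $p/|S|\to g$. Order the $\lambda_j$ decreasingly. We use the following known limits in probability \cite{Paul,BGN,BKYY}.
\begin{itemize}
\item If $\lambda_j>\sqrt g$, then $\zeta_j\to(1+\lambda_j)(1+g/\lambda_j)$. Also $x_j^\top Vf(\Lambda)V^\top x_j\to f(\lambda_j)q(\lambda_j)$ for every function $f$.
\item The maximum of $\zeta_i\|V^\top x_i\|^2$ over all other $i$ tends to zero.
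\end{itemize}

(i) Set the outliers to zero and draw $V$ uniformly. The Bayes estimator is $\bar Dw_t$, where $\bar D$ is the posterior mean of $\psi(\Gamma)$. The posterior is invariant under reflection in each $x_i$, so each $x_i$ is an eigenvector of $\bar D$. The Bayes risk per task is therefore
\[
\tr\Gamma-\E\sum_i\zeta_i(x_i^\top\bar Dx_i)^2\ \ge\ \tr\Gamma-\E\sum_i\zeta_i\big(x_i^\top\psi(\Gamma)x_i\big)^2 .
\]
The last sum is at most $r\zeta_1$, so it is uniformly integrable. For $\lambda>\sqrt g$, direct calculation gives $(1+\lambda)(1+g/\lambda)\psi(\lambda)^2q(\lambda)^2=\varphi(\lambda q(\lambda))$. The other terms of the sum contribute $o(1)$. So the right side tends to $r\Ror$.

(ii) Split the tasks as before, with a single validation batch. For each $A\subseteq[N]$, let $D_A$ be $\psi(\lambda q(\lambda))$ times the projector onto the $r$ leading eigenvectors of $M_A$. Write $\mathcal R(D)=\E\|Dw-\mu\|^2$. If $A$ is the set of training inliers, the limits above show that w.h.p.\ $\mathcal R(D_A)\le r(\rho(\lambda)+C\eta)$.

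For an inlier, $\ell(w,D)$ has mean $\mathcal R(D)-r\lambda$, which lies in $[-(1+\lambda)r,(1+\lambda)r]$. Let $\bar\ell$ be $\ell$ clipped to this interval. The centered variable $\ell-\E\ell$ has subexponential norm at most $C\sqrt r$. By Bernstein's inequality, w.h.p.\ the average of $|\bar\ell-\E\ell|$ over the validation inliers is at most $C\sqrt r$ for all $2^N$ candidates.

Let $\Psi_k$ be the minimum, over lists of $k$ candidates, of the validation average of $\min_a\bar\ell(w,D_a)$. This sequence decreases and has range at most $2(1+\lambda)r$. So some $k\le1/\eta$ has $\Psi_k-\Psi_{k+1}\le2(1+\lambda)\eta r$. Output an optimal list of that size.

Adding a candidate to the list makes no validation task worse. So adding the candidate of the training inliers improves the inliers' average by at most $C\eta r/\alpha$. Hence some member of the list has $\mathcal R(D_a)\le r(\rho(\lambda)+C\eta/\alpha)+C_\eta\sqrt r$. Finish with Step 6, as in the preceding proof. \qed

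\subsection{Proof of Theorem \ref{thm:comp}}

A sample from \eqref{eq:hard} has law $N(0,\Id+V\mathsf sV^\top)$, where $\mathsf s$ is a random diagonal matrix. Its mean is
\[
\bar{\mathsf s}=(\alpha-\varepsilon/\lambda^*)\Lambda=\sqrt\gamma\,\Lambda/\lambda^* .
\]
So $\bar{\mathsf s}\succ0$ and $\gamma_1:=\|\bar{\mathsf s}\|^2<\gamma$. Choose $\gamma_2>\gamma_1$ and $\eta>0$ with $(1+\eta)\gamma_2<\gamma$.

(i) The square of the best constant $C$ is the sum of the squared Hermite coefficients of $\mathbb P$ up to the given degree. Odd degrees contribute nothing. Let $V'$ and $\mathsf s'$ be independent copies, and put $O=V^\top V'$. By the Gaussian moment formula, degree $2k$ contributes the expectation of the coefficient of $x^k$ in $\Psi_O(x)^{T'}$, where
\[
\Psi_O(x)=\E_{\mathsf s,\mathsf s'}\det\big(\Id-x\,\mathsf sO\mathsf s'O^\top\big)^{-1/2}
\]
is read as a formal power series.

The linear coefficient of $\Psi_O$ is $\frac12\tr(\bar{\mathsf s}O\bar{\mathsf s}O^\top)$, which lies between $0$ and $\frac12\gamma_1\|O\|_F^2$. Since $\|\mathsf sO\mathsf s'O^\top\|_*\le C\|O\|_F^2$, the $k$th coefficient is at most $(C\|O\|_F^2)^k$ in absolute value. So degree $2k$ contributes at most $\E\|O\|_F^{2k}$ times the coefficient of $x^k$ in $\bar\Psi(x)^{T'}$, where
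\[
\bar\Psi(x)=1+\gamma_1x/2+\sum_{k\ge2}(Cx)^k .
\]
For small $x>0$ we have $\bar\Psi(x)\le e^{\gamma_2x/2}$. Evaluating at $x=2k/(\gamma_2T')$ bounds that coefficient by $(e\gamma_2T'/2k)^k$ for $1\le k\le cT$.

Write $V'=\Xi(\Xi^\top\Xi)^{-1/2}$ with $\Xi$ standard Gaussian. Then $\E[\Xi\mid V']=\sqrt{p'}\,V'$, where $p'=(1-o(1))p$. Jensen's inequality gives
\[
\E\|O\|_F^{2k}\le(p')^{-k}\,\E(\chi^2_{r^2})^k\le Ck^{r^2/2}\Big(\frac{2k}{ep'}\Big)^k .
\]
So degree $2k$ contributes at most $Ck^{r^2/2}(\gamma_2T'/p')^k$. This is summable, because $\gamma_2T'/p'\to(1+\eta)\gamma_2/\gamma<1$.

(ii) Run the estimator on the first $T$ vectors. Under $\mathbb P$, conditionally on $V$ and the mixture labels, they satisfy our model with inlier proportion $\alpha+o(1)$.

If $\|V^\top\hat\mu_t\|\le c\|\hat\mu_t\|$, then $\|\hat\mu_t-\mu_t\|^2\ge(1-c^2)\|\mu_t\|^2$. The average of $\|\mu_t\|^2$ over $S$ converges to $r\bar\lambda$ in $L^1$. So if the risk stays below $\bar\lambda$, there is $c>0$ such that, with probability bounded away from zero, some $t$ has $\|V^\top\hat\mu_t\|>c\|\hat\mu_t\|$. The variance of \eqref{eq:hard} along that $\hat\mu_t$ is at least $1+c'$, where $c'=c^2\lambda_{\min}(\bar{\mathsf s})$.

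Reject if, along some nonzero $\hat\mu_t$, the remaining $T'-T$ vectors have empirical second moment above $1+c'/2$. The power is bounded away from zero. By a union bound over $t$, the size is at most $Te^{-cT}$. \qed

\section{Supplementary Lemmas}

We use the following theorem on list-decodable mean estimation \cite{CSV}. Suppose that, among $b$ points in $\R^k$, at least $ab$ are i.i.d.\ with covariance at most $\varsigma^2\Id$, and that $ab\ge Ck$. The other points are arbitrary. Then a polynomial-time algorithm returns $O(1/a)$ vectors. With probability $1-e^{-cab}$, one of them is within $C\varsigma\sqrt{\log(2/a)/a}$ of the mean.

\begin{lemma}\label{lem:decode}
Suppose a batch has at least $cT$ tasks, of which a proportion at least $\alpha_0/2$ are inliers. Let $\mathcal L$ be a space of $p\times p$ matrices of dimension at most $CT$, independent of those inliers. In polynomial time one can compute $O(1)$ elements of $\mathcal L$ such that w.h.p.\ one of them is within Frobenius distance $O(1)$ of the projection of $\Gamma$ onto $\mathcal L$. The constants depend only on $c,C,\alpha_0,L$.
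\end{lemma}

\begin{proof}
Split $\mathcal L$ into $O(1)$ orthogonal subspaces whose dimensions are small enough for the theorem above. Project each $w_tw_t^\top-\Id$ onto each subspace. For an inlier, the mean is the projection of $\Gamma$. The covariance is at most $2(1+L)^2\Id$, because $\operatorname{Var}(w^\top\mathcal Aw)\le2(1+L)^2\|\mathcal A\|_F^2$. Apply the theorem in each subspace, and return all sums with one element from each list.
\end{proof}

\begin{lemma}[Gaussian conditioning \cite{Bol,BM}]\label{lem:cond}
Let $Z$ have i.i.d.\ $N(0,1/N)$ entries. An adaptive procedure observes products $Z^\top x_1,Z^\top x_2,\dots$ and $Zu_1,Zu_2,\dots$ in some interleaved order, where the $x_l$ are orthonormal and so are the $u_l$. On an enlarged probability space there are independent standard Gaussian vectors $\mathsf g_l$ and $\mathsf h_l$ with the following property. The vector $\sqrt NZ^\top x_l-\mathsf g_l$ lies in the span of the $u$'s used before it, and $\sqrt NZu_l-\mathsf h_l$ lies in the span of the $x$'s used before it.
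\end{lemma}

\begin{proof}
Let $P_x$ and $P_u$ project onto the vectors used so far. By induction, given the past, $(\Id-P_x)Z(\Id-P_u)$ is distributed as the same compression of a fresh copy of $Z$. Put $\mathsf g_l=\sqrt N(\Id-P_u)Z^\top x_l+P_u\mathsf g'$, where $\mathsf g'$ is a fresh standard Gaussian vector. Given the past, $\mathsf g_l$ is standard Gaussian. Define $\mathsf h_l$ symmetrically.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $V$ have $r$ orthonormal columns.
\begin{enumerate}
\item[(i)] Let $P$ be a projector, and let all nonzero singular values of $W$ be at least $1$. If $\|V^\top(\Id-P)W\|_F\le\epsilon\sqrt r$, then $V^\top P_WV\preceq_{3\epsilon}V^\top PV$.
\item[(ii)] Let $W=VB+W_0$, where $W_0$ has orthonormal columns orthogonal to $V$. Then $\sigma_{\min}(W)\ge1$ and $V^\top P_WV=\psi(BB^\top)$.
\item[(iii)] If $Q_1,Q_2\succeq0$ and $Q_1\preceq_\epsilon Q_2$, then $\psi(BQ_1B^\top)\preceq_{\|B\|^2\epsilon}\psi(BQ_2B^\top)$ for every $r\times r$ matrix $B$.
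\end{enumerate}
\end{lemma}

\begin{proof}
(i) The claim is trivial for $\epsilon>1$. Otherwise put $\mathcal E=P_W(\Id-P)V$, so that $\|\mathcal E\|_F\le\epsilon\sqrt r$. For any $e\in\R^r$ we have $\|P_WVe\|\le\|PVe\|+\|\mathcal Ee\|$. Squaring gives $V^\top P_WV\preceq V^\top PV+\epsilon\Id+(1+1/\epsilon)\mathcal E^\top\mathcal E$. The last two terms have total trace at most $3\epsilon r$.

(ii) We have $W^\top W=\Id+B^\top B$ and $V^\top W=B$. So $V^\top P_WV=B(\Id+B^\top B)^{-1}B^\top=\psi(BB^\top)$.

(iii) The function $\psi$ is operator monotone. For $H,H'\succeq0$ it satisfies
\[
\psi(H)-\psi(H')=(\Id+H')^{-1}(H-H')(\Id+H)^{-1},
\]
so it is $1$-Lipschitz in nuclear norm. Suppose $Q_1\preceq Q_2+Q_3$ with $Q_3\succeq0$. Then $\psi(BQ_1B^\top)\preceq\psi(B(Q_2+Q_3)B^\top)$. The right side exceeds $\psi(BQ_2B^\top)$ by a positive semidefinite matrix of trace at most $\|B\|^2\tr Q_3$.
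\end{proof}

\end{document}
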